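# Evaluation complexity of adaptive cubic regularization methods on convex problems without bounded level sets

Claude

*Autonomous unpublished manuscript*

The $\mathcal{O}(\epsilon^{-1/2})$ evaluation bound of Cartis, Gould and Toint [Optim. Methods Softw. 27(2) (2012), pp. 197–219] for adaptive cubic regularization (ARC) on convex objectives depends on the size of the initial level set. We show that, if the initial distance to a solution is used instead, the exponent of $\epsilon^{-1}$ changes. For ARC with exact derivatives and exact steps, it is of the order of $(L/\sigma_{\min})^{1/3}$, from above and from below, when this ratio is large. Here $L$ is the Lipschitz constant of the Hessian and $\sigma_{\min}$ is the smallest permitted regularization weight. If the weight may fall to $\omega_i$ after $i$ successful iterations, dimension-independent bounds exist if and only if $\sum_i\omega_i^{1/3}/(i+1)$ diverges. With geometrically decreasing weights, ARC may converge to a non-optimal value in two variables. All iterations in our examples are very successful.

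**Keywords:** cubic regularization, convex optimization, evaluation complexity, lower bounds

## 1. Introduction

Cubic regularization [10,17] globalizes Newton's method for minimizing $f:\mathbb{R}^n\to\mathbb{R}$ by computing the step from the model

$$m_k(s)\overset{\rm def}{=}f(x_k)+s^Tg_k+\tfrac12s^TH_ks+\tfrac13\sigma_k\|s\|^3, \tag{1}$$

where $g_k=g(x_k)$ and $H_k=H(x_k)$ are the gradient and Hessian of $f$, and the norm is Euclidean. In the ARC framework of Cartis, Gould and Toint [6,7], the weight $\sigma_k$ follows the observed quality of the model. It may therefore stay far below the Lipschitz constant $L$ of the Hessian. We study the following form of the method.

**ALGORITHM 1.1 (ARC)** *Choose $x_0$, $\sigma_0>0$, $\theta\ge0$, $1<\gamma_1\le\gamma_2$ and $0<\eta_1\le\eta_2<1$. For $k=0,1,\dots$, while $g_k\neq0$:*

1. *Find $s_k$ such that*
$$s_k^T\nabla m_k(s_k)=0\quad\text{and}\quad\|\nabla m_k(s_k)\|\le\theta\sigma_k\|s_k\|^2. \tag{2}$$
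2. *Evaluate $\rho_k=[f(x_k)-f(x_k+s_k)]/[f(x_k)-m_k(s_k)]$.*
3. *If $\rho_k\ge\eta_1$, the iteration is successful and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.*
4. *Pick $\sigma_{k+1}$ in $(0,\sigma_k]$ if $\rho_k>\eta_2$ (a very successful iteration), in $[\sigma_k,\gamma_1\sigma_k]$ if $\eta_1\le\rho_k\le\eta_2$, and in $[\gamma_1\sigma_k,\gamma_2\sigma_k]$ if $\rho_k<\eta_1$.*

The equality in (2) holds for any minimizer of $m_k$ over a subspace, and the inequality is a termination rule of the kind used in [3]. We call the case $\theta=0$ *exact ARC*. On convex problems it is an instance of every variant in [7].

For convex $f$ and weights satisfying

$$\sigma_k\ge\sigma_{\min}>0,\quad k\ge0, \tag{3}$$

exact ARC comes within $\epsilon$ of the minimum $f_*$ in $\mathcal{O}(\epsilon^{-1/2})$ evaluations, provided the level set $\{f\le f(x_0)\}$ is bounded [7, Theorem 3.3]. The radius $D$ of that set enters the constant. The example $e^{-x}$ in [7, §3.3] has unbounded level sets, yet ARC attains the same order on it, and the authors observe that ARC would be faster there if $\sigma_k$ could tend to zero. This suggests that neither assumption matters much. We ask what remains of the bound when the first assumption, and then the second, is removed.

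The radius $D$, or the corresponding diameter, also appears in the bounds of Nesterov and Polyak [17] and in later ones for non-accelerated regularized Newton and trust-region methods [1,9,12,13]. Accelerated methods [1,8,14,16] and fixed-step gradient descent [15] need only the distance $R$ from $x_0$ to a solution; Table 1 in each of [1,8] records the distinction. We know of no earlier result showing that the distinction is real for ARC.

Our results are as follows.

- Under (3), ARC needs $\mathcal{O}(\epsilon^{-p})$ evaluations, whatever the level sets and the dimension. For exact ARC, $p=\frac12+\frac{9}{4\eta_1}(L/2\sigma_{\min})^{1/3}$.
- The cube root cannot be improved. For large $L/\sigma_{\min}$, exact ARC may need $\Omega(\epsilon^{-p'})$ evaluations, where $p'$ is an absolute constant times $(L/\sigma_{\min})^{1/3}$.
- Condition (3) can be relaxed only slightly. A lower bound of order $(\log k)^{-3}$ on the weights gives dimension-independent complexity, while $(\log k)^{-3-\nu}$ with $\nu>0$ does not.
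- If the weight is reduced by a fixed factor on each very successful iteration, exact ARC can fail to minimize a convex function on $\mathbb{R}^2$.

It is classical that the gradient of a convex function may tend to zero along a non-minimizing sequence [2,18], and our planar example starts from the standard function $v^2/u$ with this property. Other failures of Newton's method on convex functions are given in [11]. We take from [5] the technique of prescribing the iterates and then building the objective around them; see also [4].

Section 2 proves the upper bound and Section 3 the lower bound. Vanishing weights are treated in Section 4, and Section 5 concludes.

## 2. The complexity of ARC in terms of the initial distance

Keeping the labels of [7], we assume that $f\in C^2(\mathbb{R}^n)$ satisfies

**AF.6′** $\quad\|H(x)-H(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb{R}^n$,

**AF.7** $\quad f$ is convex.

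We replace the level-set assumption AF.8 of that paper by

**AF.8′** $\quad f$ has a minimizer $x_*$ with $\|x_0-x_*\|\le R$ and $f(x_0)-f(x_*)\le LR^3$.

If $f$ has a minimizer, AF.8′ holds for some $R$. Let $\mathcal{P}(L,R)$ be the class of problems $(f,x_0)$, of any dimension, that satisfy these three assumptions. We write

$$\Delta_k\overset{\rm def}{=}f(x_k)-f(x_*),\qquad D_k\overset{\rm def}{=}\max\Big\{(3/\eta_1)^{1/3}R,\ \max_{i\le k}\|x_i-x_*\|\Big\}.$$

### 2.1 *Relating the distance to the function decrease*

The equality in (2) gives

$$f(x_k)-m_k(s_k)=\tfrac12s_k^TH_ks_k+\tfrac23\sigma_k\|s_k\|^3. \tag{4}$$

Hence $Q_k\overset{\rm def}{=}\frac32[f(x_k)-m_k(s_k)]$ satisfies

$$\sigma_k\|s_k\|^3\le Q_k\le\frac{3}{2\eta_1}(\Delta_k-\Delta_{k+1})\quad\text{on successful iterations.} \tag{5}$$

By AF.6′, the error of the second-order Taylor expansion is at most $L\|s\|^3/6$. Thus $\rho_k\ge1$ whenever $\sigma_k\ge L/2$, and so

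$$\sigma_k\le\bar\sigma\overset{\rm def}{=}\max(\sigma_0,\gamma_2L/2),\quad k\ge0. \tag{6}$$

Our upper bounds rest on the next inequality.

**LEMMA 2.1** *Let $(f,x_0)\in\mathcal{P}(L,R)$, and let iteration $k$ be successful with $\Delta_{k+1}>0$. Then*

$$\Delta_k+\tfrac12\sigma_k\|s_k\|\big(\|x_{k+1}-x_*\|^2-\|x_k-x_*\|^2\big)\le D_k\big[(L/2)^{1/3}+\theta\sigma_k^{1/3}\big]Q_k^{2/3}. \tag{7}$$

*Proof* Let $d=x_k-x_*$, $\lambda=\sigma_k\|s_k\|$ and $\alpha=(2Q_k/L)^{1/3}/D_k$. By (5) and AF.8′, $2Q_k\le3LR^3/\eta_1\le LD_k^3$, so $\alpha\in(0,1]$. Taylor's theorem and convexity give

$$-\alpha g_k^Td+\tfrac12\alpha^2d^TH_kd-\tfrac16L\alpha^3D_k^3\le f(x_k-\alpha d)-f(x_k)\le-\alpha\Delta_k.$$

By the choice of $\alpha$, this yields

$$g_k^Td\ge\Delta_k+\frac\alpha2d^TH_kd-\frac{Q_k}{3\alpha}.$$

Since $H_k\succeq0$, we also have $-s_k^TH_kd\le\frac\alpha2d^TH_kd+\frac1{2\alpha}s_k^TH_ks_k$. Multiplying the identity $\lambda s_k=\nabla m_k(s_k)-g_k-H_ks_k$ by $d$ and using these two bounds and (2), we obtain

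$$\Delta_k+\lambda s_k^Td\le\frac{Q_k}{3\alpha}+\frac{s_k^TH_ks_k}{2\alpha}+\theta\sigma_k\|s_k\|^2D_k.$$

Add $\frac12\lambda\|s_k\|^2$ on the left and the larger quantity $\frac{2}{3\alpha}\sigma_k\|s_k\|^3$ on the right. The left-hand side becomes that of (7). By (4), the right-hand side becomes $Q_k/\alpha+\theta\sigma_k\|s_k\|^2D_k$. Finally, $Q_k/\alpha=D_k(L/2)^{1/3}Q_k^{2/3}$, and $\sigma_k\|s_k\|^2\le\sigma_k^{1/3}Q_k^{2/3}$ by (5). ∎

We deduce a lower bound on the progress of an iteration and an upper bound on its movement away from $x_*$.

**LEMMA 2.2** *Under the conditions of Lemma 2.1,*

$$\Delta_k-\Delta_{k+1}\ge\kappa_{\rm d}\,(\Delta_k/D_k)^{3/2} \tag{8}$$

*and*

$$\log\frac{D_{k+1}}{D_k}\le c(\sigma_k)\log\frac{\Delta_k}{\Delta_{k+1}}, \tag{9}$$

*where*

$$\kappa_{\rm d}\overset{\rm def}{=}\frac{2\eta_1}{3}\Big[(L/2)^{1/3}+(1+\theta)\bar\sigma^{1/3}\Big]^{-3/2},\qquad c(\sigma)\overset{\rm def}{=}\frac{3}{2\eta_1}\Big[\Big(\frac{L}{2\sigma}\Big)^{1/3}+\theta\Big].$$

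*Proof* The second term on the left of (7) is at least $-\sigma_k\|s_k\|^2D_k\ge-\sigma_k^{1/3}Q_k^{2/3}D_k$. Therefore $\Delta_k\le D_k[(L/2)^{1/3}+(1+\theta)\bar\sigma^{1/3}]Q_k^{2/3}$, and (8) follows from (5).

For (9), we may assume that $D_{k+1}>D_k$. The second term on the left of (7) is then positive and can be dropped. Multiplying what remains by $\|s_k\|\le(Q_k/\sigma_k)^{1/3}$ and using (5), we find

$$\|s_k\|\Delta_k\le c(\sigma_k)D_k(\Delta_k-\Delta_{k+1}).$$

As $D_{k+1}\le D_k+\|s_k\|$, we conclude that

$$\log\frac{D_{k+1}}{D_k}\le\frac{\|s_k\|}{D_k}\le c(\sigma_k)\Big(1-\frac{\Delta_{k+1}}{\Delta_k}\Big)\le c(\sigma_k)\log\frac{\Delta_k}{\Delta_{k+1}}.\qquad∎$$

### 2.2 *ARC complexity with weights bounded away from zero*

**THEOREM 2.3** *Let $(f,x_0)\in\mathcal{P}(L,R)$, let (3) hold, and set $c=c(\sigma_{\min})$. Then, for any $\epsilon\in(0,LR^3)$, ARC reaches $\Delta_k\le\epsilon$ within*

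$$1+\kappa_{\rm s}\Big(\frac{LR^3}{\epsilon}\Big)^{\frac12+\frac32c} \tag{10}$$

*successful iterations, where $\kappa_{\rm s}\overset{\rm def}{=}2\kappa_{\rm d}^{-1}\sqrt{3/(\eta_1L)}$ depends only on $\eta_1$, $\gamma_2$, $\theta$ and $\sigma_0/L$. The total number of iterations is at most $1+\log(\bar\sigma/\sigma_{\min})/\log\gamma_1$ times (10).*

*Proof* Consider the successful iterations with $\Delta_{k+1}>\epsilon$. Summing (9) shows that $D_k\le D_0(LR^3/\epsilon)^c$ on each of them. Convexity of $t\mapsto t^{-1/2}$ and (8) then give

$$\Delta_{k+1}^{-1/2}-\Delta_k^{-1/2}\ge\frac{\Delta_k-\Delta_{k+1}}{2\Delta_k^{3/2}}\ge\frac{\kappa_{\rm d}}{2D_0^{3/2}}\Big(\frac{\epsilon}{LR^3}\Big)^{3c/2}.$$

The left-hand sides sum to less than $\epsilon^{-1/2}$, and $D_0^3=3R^3/\eta_1$. This proves (10). By (3), (6) and Step 4, at most $\log(\bar\sigma/\sigma_{\min})/\log\gamma_1$ consecutive iterations are unsuccessful. ∎

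The proofs never use the optimality of $x_*$. They apply to any comparison point with $R$ large enough, so (3) ensures that $f(x_k)\to\inf f$ even if the infimum is not attained.

The theorem also covers the variant ARC$_{\rm(S)}$ of [7] with exact Hessians bounded by $\kappa_{\rm H}$. Its termination rule is $\|\nabla m_k(s_k)\|\le\kappa_\theta\min(1,\|s_k\|)\|g_k\|$, with $\kappa_\theta<1$. This implies $(1-\kappa_\theta)\|g_k\|\le\kappa_{\rm H}\|s_k\|+\sigma_k\|s_k\|^2$, and hence (2) with $\theta=\kappa_\theta(1+\kappa_{\rm H}/\sigma_{\min})/(1-\kappa_\theta)$.

## 3. On the tightness of the exponent

Inequality (9) allows the distance to $x_*$ to double while $\Delta_k$ falls by a fraction of order $(\sigma_k/L)^{1/3}$. We now make this happen repeatedly.

In our example, the iterates alternate between the two sides of a narrow channel. A mixed second derivative converts this oscillation into a term that cancels most of the gradient in the step equation. The net motion is then almost tangent to the level set, and we point it away from $x_*$.

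### 3.1 *A family of slow examples*

We use the smoothed hinge

$$\chi(t)\overset{\rm def}{=}\tfrac16\big[(t+1)_+^3-2t_+^3+(t-1)_+^3\big].$$

It equals $0$ for $t\le-1$ and $t$ for $t\ge1$. Moreover, $0\le\chi'\le1$, $\chi''(t)=(1-|t|)_+$, $\chi(0)=\frac16$ and $\chi'(0)=\frac12$. Let

$$\Gamma(y,z)\overset{\rm def}{=}2\chi(z+y)+2\chi(z-y)+\chi(2z+y-1)+\chi(2z-y-1),$$

$$\Psi(t,y,z)\overset{\rm def}{=}\chi\big(t-4+\Gamma(y,z)\big).$$

The function $\Psi$ is nonnegative, convex and $C^2$. Some absolute constant $M$ bounds $\|\nabla\Psi\|$, $\|\nabla^2\Psi\|$ and the Lipschitz constant of $\nabla^2\Psi$. We fix

$$\kappa\overset{\rm def}{=}\big(72000\cdot5^{3/2}M\big)^{-1}. \tag{11}$$

Note that $\Gamma$ is nondecreasing in $z$ and that $\Gamma(\pm1,0)=13/6$. For $y=\pm1$, direct substitution gives the following values.

| Case | Conditions | $\Psi$ | $\nabla\Psi$ | $\nabla^2\Psi$ |
|---|---|---|---|---|
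| (a) | $t\le0,\ z\le0$ | $0$ | $0$ | $0$ |
| (b) | $t\ge5,\ z=0$ | $t-4+\frac{13}6$ | $(1,\frac52y,3)$ | $(0,y,2)(0,y,2)^T$ |
| (c) | $t\ge5,\ z\le-2$ | $t-4$ | $(1,0,0)$ | $0$ |

**LEMMA 3.1** *Let $L,R>0$, let $J\ge0$ be an integer, and let $\tau_0,\dots,\tau_J\in(0,\frac12]$ satisfy $\frac34\tau_j\le\tau_{j+1}\le\tau_j$. There exist a problem in $\mathcal{P}(L,R)$, with $2J+2$ variables and $\|H(x)\|\le LR$, and integers $0=K_0<\dots<K_J$, with $K_j\ge2^j-1$, that have the following property. Exact ARC with the weights*

$$\sigma_k=\hat\sigma_j\overset{\rm def}{=}\kappa L\tau_j^3,\quad K_j\le k<K_{j+1},$$

*has $\rho_k>1$ for all $k<K_J$, so that these weights comply with Step 4, and*

$$\Delta_{K_J}\ge\tfrac17\kappa\tau_0^2LR^3\prod_{j<J}(1-\tau_j). \tag{12}$$

*Proof* (i) *The objective.* Define

$$b_0=\frac R{27},\quad b_{j+1}=b_j\frac{\tau_j}{\tau_{j+1}}\sqrt{\frac{1-\tau_j}2},\quad\lambda_j=18\hat\sigma_jb_j,\quad\delta_j=4\lambda_jb_j^2,\quad G_j=\frac{40\lambda_jb_j}{\tau_j}.$$

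Then $G_j=720\kappa L\tau_j^2b_j^2$, and

$$b_{j+1}^2\le\tfrac89b_j^2,\quad\delta_{j+1}\le\delta_j,\quad G_{j+1}=\tfrac12(1-\tau_j)G_j,\quad\frac{G_jb_j}{\delta_j}=\frac{10}{\tau_j}\ge20. \tag{13}$$

Let $N_0=1$ and $a_0=8b_0$. Recursively, choose $a_{j+1}\in[b_{j+1},9b_{j+1})$ and an integer $N_{j+1}$ such that

$$a_{j+1}+16N_jb_j=8N_{j+1}b_{j+1}.$$

It follows that $N_jb_j\ge2^jb_0$. In particular, $N_j\ge2^j$, and $K_j\overset{\rm def}{=}\sum_{i<j}N_i\ge2^j-1$.

Let $e_0,\dots,e_J$ be the coordinate vectors of $\mathbb{R}^{J+1}$, and let $e_{J+1}=0$. Define

$$P_0=\sum_{i=0}^Ja_ie_i,\qquad d_j=8b_j(2e_{j+1}-e_j),\qquad P_{j+1}=P_j+N_jd_j\quad(j<J).$$

The $i$th component of $P_j$ is $0$ for $i<j$, $8N_jb_j$ for $i=j$, and $a_i$ for $i>j$. For $j\le J$, let

$$p_j=\sum_{i=j}^JG_ie_i,\qquad w_j=\Big(1-\frac{\tau_j}5\Big)G_j\Big(e_j+\frac12e_{j+1}\Big)+\sum_{i=j+2}^JG_ie_i.$$

For $j<J$, we have $\lambda_jd_j=\frac15\tau_jG_j(2e_{j+1}-e_j)$, and so

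$$w_j=p_j+\lambda_jd_j,\qquad w_j^Td_j=0. \tag{14}$$

The remaining inner products satisfy

$$w_j^Td_i=0\ \ (i<j-1),\qquad w_j^Td_{j-1}\ge G_jb_j\ge2\delta_j,\qquad w_j^Td_i\le0\ \ (j<i<J). \tag{15}$$

The last of these holds because $(w_j)_i\ge G_i>2G_{i+1}=2(w_j)_{i+1}$.

For $x=(u,y)\in\mathbb{R}^{J+1}\times\mathbb{R}^{J+1}$, set

$$f(x)=\sum_{j=0}^J\delta_j\,\Psi\Big(\frac{G_ju_j}{\delta_j},\ \frac{y_j}{b_j},\ \frac{w_j^T(u-P_j)}{\delta_j}\Big), \tag{16}$$

and start from $x_0=(P_0,b)$, where $b=(b_0,\dots,b_J)$.

(ii) *The problem belongs to $\mathcal{P}(L,R)$.* The function $f$ is convex and nonnegative. Let $A_j$ be the linear part of the $j$th argument of $\Psi$ in (16), and let $\beta_j=G_j/\delta_j\ge1/b_j$. We have $0\le(w_j)_i\le2^{j-i}G_j$ for $i\ge j$. Young's convolution inequality therefore gives

$$\sum_j\frac{\|A_jx\|^2}{\beta_j^2}\le\sum_j\Big[u_j^2+y_j^2+\Big(\sum_{i\ge j}2^{j-i}|u_i|\Big)^2\Big]\le5\|x\|^2.$$

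Also, $\delta_j\beta_j^3=72000\hat\sigma_j/\tau_j^3=72000\kappa L$. Hence, for any unit vector $v$,

$$|v^T(H(x)-H(x'))v|\le M\sum_j\delta_j\|A_j(x-x')\|\,\|A_jv\|^2\le5^{3/2}M\cdot72000\kappa L\,\|x-x'\|,$$

which is AF.6′ by (11). In the same way, $\|H(x)\|\le5M\max_j\delta_j\beta_j^2\le Lb_0\le LR$.

At $x_*=(0,b)$, every term of (16) is in case (a), since $w_j^TP_j\ge0$. Thus $x_*$ is a minimizer and $f_*=0$. By (13),

$$\|x_0-x_*\|^2\le81\sum_jb_j^2\le729b_0^2=R^2.$$

The Hessian bound now gives $f(x_0)\le\frac12LR^3$, so AF.8′ holds.

(iii) *The steps.* We claim that the iterate with index $k=K_j+l$, where $0\le l<N_j$ and $k\le K_J$, satisfies

$$u=P_j+ld_j,\qquad|y_i|=b_i\ \text{ for all } i. \tag{17}$$

This is true for $k=0$. At a point of the form (17), relations (13)–(15) place the terms of (16) as follows.

- For $i<j$, we have $u_i=0$, and $u-P_i$ is a sum of steps $d_m$ with $m\ge i$. Term $i$ is in case (a).
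- For $i=j$, we have $u_j\ge8b_j$ and $w_j^T(u-P_j)=0$. Term $j$ is in case (b).
- For $i>j$, we have $u_i\ge b_i$, and $P_i-u$ is a sum of steps $d_m$ with $m<i$ that includes $d_{i-1}$. Term $i$ is in case (c).

Write $\nu=y_j/b_j=\pm1$ and $h=(2w_j/\delta_j,\ \nu e_j/b_j)$. The table gives

$$f(x_k)=p_j^Tu+\tfrac{13}6\delta_j-4\sum_{i\ge j}\delta_i,\qquad g_k=\Big(p_j+3w_j,\ \frac{5\nu\delta_j}{2b_j}e_j\Big),\qquad H_k=\delta_jhh^T. \tag{18}$$

Suppose that $k<K_J$, and consider $s=(d_j,-2\nu b_je_j)$. As $\|d_j\|^2=320b_j^2$, we have $\|s\|=18b_j$ and $\hat\sigma_j\|s\|=\lambda_j$. By (14), $h^Ts=-2$ and

$$\nabla m_k(s)=g_k-2\delta_jh+\lambda_js=\Big(p_j-w_j+\lambda_jd_j,\ \nu\Big[\frac{\delta_j}{2b_j}-2\lambda_jb_j\Big]e_j\Big)=0.$$

The model is strictly convex, so $s_k=s$. The trial point is the next point of the form (17).

(iv) *Acceptance.* By (4), the predicted decrease is $2\delta_j+216\lambda_jb_j^2=224\lambda_jb_j^2$. If $l<N_j-1$, then (18) and (14) show that the actual decrease is $-p_j^Td_j=320\lambda_jb_j^2$. If $l=N_j-1$, we use $p_{j+1}^TP_{j+1}=p_j^TP_{j+1}$ to find that the actual decrease is

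$$320\lambda_jb_j^2+\tfrac{13}6(\delta_j-\delta_{j+1})-4\delta_j\ge304\lambda_jb_j^2.$$

In both cases $\rho_k>1$, and the claim follows by induction.

Finally, (18) and (13) give

$$\Delta_{K_J}\ge8N_Jb_JG_J-2\delta_J\ge4N_Jb_JG_J\ge4b_0G_0\prod_{j<J}(1-\tau_j).$$

Since $4b_0G_0=2880\kappa\tau_0^2LR^3/27^3\ge\frac17\kappa\tau_0^2LR^3$, this proves (12). ∎

### 3.2 *The lower bound*

**THEOREM 3.2** *Let $R>0$ and $L\ge8\sigma_{\min}/\kappa$, where $\kappa$ is the absolute constant (11). Set $\tau=(\sigma_{\min}/\kappa L)^{1/3}$ and $\epsilon_0=\frac17\kappa\tau^2LR^3$. For each $\epsilon\in(0,\epsilon_0)$, there is a problem in $\mathcal{P}(L,R)$ on which every implementation of exact ARC with (3) and $\sigma_0=\sigma_{\min}$ takes at least*

$$\frac12\Big(\frac{\epsilon_0}{\epsilon}\Big)^{\frac12(\kappa L/\sigma_{\min})^{1/3}} \tag{19}$$

*successful iterations to reach $\Delta_k\le\epsilon$. The problem has at most $2+\tau^{-1}\log_2(\epsilon_0/\epsilon)$ variables.*

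*Proof* Let $J\ge0$ be the largest integer with $2^J<(\epsilon_0/\epsilon)^{1/(2\tau)}$, and apply Lemma 3.1 with $\tau_j=\tau$ for all $j$. The iterations before $K_J$ are very successful, so Step 4 and (3) force $\sigma_k=\sigma_{\min}$, as the lemma requires. Since $1-\tau\ge4^{-\tau}$ on $[0,\frac12]$, (12) gives $\Delta_{K_J}\ge\epsilon_04^{-\tau J}>\epsilon$. Hence at least $K_J+1\ge2^J$ successful iterations are needed. By the maximality of $J$, this is at least (19). ∎

Theorems 2.3 and 3.2 together show that the worst-case exponent of exact ARC is $\Theta((L/\sigma_{\min})^{1/3})$ as $L/\sigma_{\min}\to\infty$, for fixed $\eta_1$.

### 3.3 *Some remarks on the lower bound*

- *Exponential cost.* With $\epsilon=\epsilon_0/4$, the bound (19) equals $2^{1/\tau-1}$, where $1/\tau=\sqrt{\kappa LR^3/(28\epsilon)}$. For fixed algorithm parameters and growing $L$, the cost is thus exponential in $\sqrt{LR^3/\epsilon}$, the quantity obtained by writing $R$ for $D$ in the bound of [17].

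- *Bounded level sets.* Add to (16) the function $\mu\sum_i(|x^{(i)}|-T)_+^3$ of the coordinates $x^{(i)}$ of $x$, with $T$ large and $\mu>0$ small. This leaves the iterates up to $K_J$ unchanged, raises $L$ by at most $6\mu$, and makes the level sets bounded. So $D$ cannot be replaced by $R$ even under the assumptions of [7, Theorem 3.3].

- *The initial weight.* Suppose that $\sigma_0>\sigma_{\min}$ and that very successful iterations use $\sigma_{k+1}=\max(\sigma_{\min},\gamma_3\sigma_k)$, with $\gamma_3\in(0,1)$. Let $m$ be the number of such iterations needed to reach $\sigma_{\min}$. For $A>0$, put $r_k=\sqrt{A/(\gamma_3^k\sigma_0)}$ and $B=Ar_{m-1}/8$, and consider the convex function
$$\tilde f(x,\xi)=f(x)+B\chi\big((A\xi-f(x))/B\big),\qquad\xi_0=\sum_{k<m}r_k-B/A.$$
Take $A$ so large that $B\ge LR^3$. Then $\tilde f=A\xi$ near the first $m$ iterates, and the steps are $(0,-r_k)$. Each decreases $\tilde f$ by at least $\frac34Ar_k$, against a prediction of $\frac23Ar_k$. From then on $\xi=-B/A$, and the run of Theorem 3.2 follows. The Hessian of $\tilde f$ has Lipschitz constant at most $L+3LRS/B+S^3/B^2$, where $S=A+\sup\|g\|$ and $\sup\|g\|\le2\sqrt5MG_0$. For large $A$, independent of $\epsilon$, this constant is below $L+65\sigma_{\min}/\gamma_3$. The lower bound therefore persists for any $\sigma_0$, with this Lipschitz constant and a larger $R$.

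## 4. The complexity of ARC with vanishing weights

### 4.1 *The admissible rate of decrease*

Let $\{\omega_i\}$ be positive and nonincreasing, with $\omega_0\le\sigma_0$. We weaken (3) to

$$\sigma_k\ge\omega_i,\quad\text{where } i \text{ is the number of successful iterations before } k. \tag{20}$$

**THEOREM 4.1** (i) *If*

$$\sum_{i\ge0}\frac{\omega_i^{1/3}}{i+1}=\infty, \tag{21}$$

*then, for all $L,R,\epsilon>0$, the number of iterations that ARC takes to reach $\Delta_k\le\epsilon$ is bounded uniformly over $\mathcal{P}(L,R)$ and over all runs satisfying (20).*

(ii) *If (21) fails, then for all $R>0$ and $L\ge8\sigma_0/\kappa$ there is an $\epsilon>0$ with the following property. For every $K$, some problem in $\mathcal{P}(L,R)$ with $\mathcal{O}(\log K)$ variables admits a run of exact ARC that satisfies (20) and has $\Delta_K>\epsilon$.*

*Proof* (i) Assume that the gap exceeds $\epsilon$ after $K$ successful iterations, and renumber these iterations $0,\dots,K-1$. Summing (8) gives $i\kappa_{\rm d}(\epsilon/D_i)^{3/2}\le LR^3$, that is,

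$$D_i\ge a\,i^{2/3}\quad(1\le i\le K),\qquad a\overset{\rm def}{=}\epsilon\Big(\frac{\kappa_{\rm d}}{LR^3}\Big)^{2/3}.$$

Let $t_i=\log(D_{i+1}/D_i)-\frac{2}{3(i+1)}$ and $A=\frac23+\log(D_0/a)$. Since $\sum_{l<i}(l+1)^{-1}\le1+\log i$, we have $\sum_{l<i}t_l\ge-A$ for $1\le i\le K$. The numbers $1/c(\omega_i)$ are positive and nonincreasing, so summation by parts gives

$$\sum_{i<K}\frac{t_i}{c(\omega_i)}\ge-\frac{A}{c(\omega_0)}.$$

On the other hand, (9) and (20) give

$$\sum_{i<K}\frac{\log(D_{i+1}/D_i)}{c(\omega_i)}\le\log\frac{LR^3}{\epsilon}.$$

Subtracting, and using $c(\omega_0)/c(\omega_i)\ge(\omega_i/\omega_0)^{1/3}$, we obtain

$$\frac23\sum_{i<K}\frac{(\omega_i/\omega_0)^{1/3}}{i+1}\le A+c(\omega_0)\log\frac{LR^3}\epsilon.$$

By (21), this bounds $K$ independently of the problem and the run. By (6) and (20), at most $\log(\bar\sigma/\omega_i)/\log\gamma_1$ unsuccessful iterations occur while the count of successes equals $i$.

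(ii) Let $\hat\tau_j=(\omega_{2^j-1}/\kappa L)^{1/3}$. By Cauchy's condensation test, $\sum_j\hat\tau_j<\infty$. Define

$$\tau_0=(\sigma_0/\kappa L)^{1/3},\qquad\tau_{j+1}=\max(\tfrac34\tau_j,\hat\tau_{j+1}).$$

This sequence meets the conditions of Lemma 3.1, and $\sum_j\tau_j\le4(\tau_0+\sum_j\hat\tau_j)<\infty$. Hence $\prod_j(1-\tau_j)>0$, and the right-hand side of (12) exceeds some $\epsilon>0$ that does not depend on $J$. For $K_j\le k<K_{j+1}$, the weights of the lemma satisfy $\sigma_k\ge\omega_{2^j-1}\ge\omega_k$, which is (20). It remains to take $J=\lceil\log_2(K+1)\rceil$. ∎

In particular, $\omega_i$ proportional to $[\log(i+2)]^{-\beta}$ gives dimension-independent bounds for all $L$ exactly when $\beta\le3$. No negative power of $i$ does so.

### 4.2 *Failure in two variables*

When the weights decrease quickly, a single planar problem defeats the method. The proof is given in the appendix.

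**THEOREM 4.2** *Let $\{\sigma_k\}$ be positive and nonincreasing with $\sigma_k=\mathcal{O}(k^{-12})$; for instance, $\sigma_k=\gamma_3^k\sigma_0$ with $\gamma_3\in(0,1)$. There exist a convex $f\in C^2(\mathbb{R}^2)$, which attains its minimum and has a bounded, Lipschitz continuous Hessian, and a starting point, such that exact ARC with these weights gives*

$$\rho_k>1\ \text{ for all }k,\qquad g_k\to0,\qquad\lim_{k\to\infty}f(x_k)>f_*.$$

*The same statement holds with $\sigma_k\equiv0$, that is, for Newton's method with unit steps.*

On such a problem, neither the ratio $\rho_k$ nor a stopping test on $\|g_k\|$ reveals the failure. By Theorem 2.3, imposing any $\sigma_{\min}>0$ restores convergence to $f_*$.

## 5. Conclusions

On convex problems, the level-set assumption and the lower bound on the weights both limit how far ARC can travel from a solution. Once the first is removed, the second determines the complexity. A constant lower bound gives an exponent of order $(L/\sigma_{\min})^{1/3}$, and a decreasing one gives dimension-independent guarantees exactly when (21) holds.

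We have determined the order of the exponent, but not its leading constant. The constant $\kappa$ is very small and has not been optimized, so Theorem 3.2 concerns large ratios $L/\sigma_{\min}$. We do not claim that (10) is sharp for moderate ratios, in a fixed dimension, or in its dependence on $\theta$.

## Appendix

*Proof of Theorem 4.2* We number the iterations from a large absolute constant $k_0$. Multiplying the objective and all weights by the same positive number changes neither the steps nor the ratios $\rho_k$. We may therefore assume that

$$0\le\sigma_k\le k_0^{-1}k^{-12},\quad k\ge k_0. \tag{A1}$$

All constants hidden in $\mathcal{O}(\cdot)$ below are absolute.

(i) *A base function.* Let

$$\phi(u,v)=\max_{|p|\le1}(2pv-p^2u),\qquad\psi(u,v)=4\sqrt{1+v^2}-u,\qquad\Phi=\phi+\chi(\psi-\phi).$$

Thus $\phi=v^2/u$ if $|v|<u$, and $\phi=2|v|-u$ otherwise. The map $(a,b)\mapsto a+\chi(b-a)$ is convex and nondecreasing in each variable, so $\Phi$ is convex.

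Outside the region $u>\max(1,|v|)$, we have $\psi-\phi\ge2$, and so $\Phi=\psi$ locally. Inside that region, the derivatives of $\phi$ of orders one to three are bounded. Hence $\Phi$ is $C^2$, with a bounded and Lipschitz continuous Hessian. It is nonnegative and vanishes at $x_*=(5,0)$.

(ii) *The iterates.* For $k\ge k_0$, let

$$\phi_k=1+8/k,\qquad x_k=\phi_k\,(k^4,k^2),\qquad s_k=x_{k+1}-x_k=\mathcal{O}(k^3).$$

Near $x_k$ we have $\Phi=v^2/u$, and $\Phi(x_k)=\phi_k$. The gradient at $s_k$ of the cubic model of $\Phi$ is

$$w_k=\big(-(1-\xi_k)k^{-4},\ (2-\xi_k)k^{-2}\big)+\sigma_k\|s_k\|s_k=\mathcal{O}(k^{-2}), \tag{A2}$$

where $q_k=(1+1/k)^2$ and

$$\xi_k=2(\phi_{k+1}/\phi_k)\,q_k(q_k-1)=4/k+\mathcal{O}(k^{-2}).$$

Let $j\ge k_0$ with $j\ne k$, and put $q=j^2/k^2$. We claim that

$$w_k^T(x_j-x_k)=-\big(1+\mathcal{O}(k_0^{-1})\big)(q-1)^2. \tag{A3}$$

First note that

$$|q-1|\ge\frac{|j-k|}k\ge\max\Big(\frac1k,\frac1{j+1}\Big). \tag{A4}$$

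Treating $j\le2k$ and $j>2k$ separately, we find $\|x_j-x_k\|=\mathcal{O}(k^6(q-1)^2)$. By (A1), the term $\sigma_k\|s_k\|s_k$ therefore contributes $\mathcal{O}(k_0^{-1})(q-1)^2$ to (A3). The other term of (A2) contributes exactly

$$\phi_j\Big[-(1-\xi_k)(q-1)^2+(q-1)\Big(\xi_k-\frac{8k}{(j+8)(j+k)}\Big)\Big].$$

Here

$$\xi_k-\frac{8k}{(j+8)(j+k)}=\Big(\xi_k-\frac4k\Big)+\frac{4(j-k)(j+2k)}{jk(j+k)}+\frac{64k}{j(j+8)(j+k)},$$

and each term on the right is $\mathcal{O}(k_0^{-1})|q-1|$ by (A4). This proves (A3).

We also have $k|q-1|\ge2-1/k$ and $w_k^T(x_*-x_k)=-\phi_k+\mathcal{O}(k^{-2})$. For large $k_0$, it follows that

$$k^2w_k^T(x-x_k)\le-1\quad\text{for }x=x_*\text{ and for }x=x_j,\ j\ne k. \tag{A5}$$

Moreover, (A3) with $j=k+1$ gives $\zeta_k\overset{\rm def}{=}-k^2w_k^Ts_k=4+\mathcal{O}(k_0^{-1})$.

(iii) *The objective.* Define

$$f=\Phi+\sum_{k\ge k_0}h_k,\qquad h_k(x)=\frac{\chi\big(k^2w_k^T(x-x_k)\big)}{k^2(\zeta_k-\frac12)}.$$

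Each $h_k$ is convex and nonnegative, and vanishes at $x_*$. By (A2), its gradient, its Hessian and the Lipschitz constant of its Hessian are all $\mathcal{O}(k^{-2})$, uniformly on $\mathbb{R}^2$. Thus $f$ is convex, has the required smoothness, and satisfies $f_*=f(x_*)=0$.

By (A5), only $\Phi$ and $h_k$ contribute to $f$ and its first two derivatives at $x_k$. Consequently,

$$\nabla m_k(s_k)=w_k+\frac{\frac12-\zeta_k}{\zeta_k-\frac12}\,w_k=0.$$

The matrix $H_k$ is positive definite, because the kernel of $\nabla^2\Phi(x_k)$ is spanned by $x_k$ and $w_k^Tx_k>0$. So $s_k$ is the unique minimizer of $m_k$, even if $\sigma_k=0$.

Next, $s_k^T\nabla^2\Phi(x_k)s_k=\phi_{k+1}\xi_kq_k(q_k-1)$, so (4) and (A1) give

$$k^2[f(x_k)-m_k(s_k)]=4+\frac{\zeta_k^2}{2\zeta_k-1}+\mathcal{O}(k_0^{-1})=\frac{44}7+\mathcal{O}(k_0^{-1}).$$

From $f(x_k)=\phi_k+[6k^2(\zeta_k-\frac12)]^{-1}$, we obtain

$$k^2[f(x_k)-f(x_{k+1})]=8+\mathcal{O}(k_0^{-1}).$$

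Hence $\rho_k=14/11+\mathcal{O}(k_0^{-1})>1$ for large $k_0$, and the algorithm generates $\{x_k\}$. Finally, $g_k=\mathcal{O}(k^{-2})$, while $f(x_k)\to1>f_*$. ∎
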